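# How Many Particles Does Filtering Posterior Sampling Need? — A Sharp Threshold for Arbitrary Priors and Imperfect Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Filtering posterior sampling solves a linear inverse problem by running a particle filter along a diffusion model. Dou & Song (2024) state that, with perfect scores and a perfect solver, its output converges weakly to the posterior as the number of particles grows. We show that the published algorithm has a different limit, which ignores the measurement noise on fine time grids. For a calibrated version of the filter, we then prove a finite-sample guarantee in total variation, averaged over the measurement. It holds for every prior, measurement matrix and positive noise level. Score and discretization errors are amplified by at most an absolute constant. The particle count is governed by one conditional information density, and no online filter recovers the posterior trajectory with substantially fewer particles. The filter also adapts to unknown latent structure. For any mixture of $K$ spherical Gaussians, $M$ particles contribute error $O(K/M)$, regardless of dimension, noise level and number of steps.

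## 1 Introduction

A pretrained diffusion model can serve as the prior in a Bayesian inverse problem, but it does not supply the conditional scores needed to sample the posterior. Dou & Song (2024) proposed to diffuse the measurement into a sequence and to filter the reverse diffusion against that sequence. Their Proposition 4.1 asserts that the resulting algorithm, FPS-SMC, is weakly consistent with infinitely many particles, exact scores and vanishing step size. They leave finite-sample bounds open.

Other guarantees are of three kinds. The first is asymptotic (Trippe et al., 2022; Wu et al., 2023; Jiao et al., 2026). The second is quantitative but needs structure, such as a log-concave prior (Xun et al., 2025), a sparse prior (Lee et al., 2026), or a dissipative learned score (Strasman et al., 2026). The third is rejection or importance sampling from the prior. It allows arbitrary priors and imperfect scores (Gupta et al., 2024), but its cost is typically exponential in the full mutual information $I(x;y)$ between signal and measurement (Chatterjee & Diaconis, 2018). That cost is prohibitive even for a standard Gaussian prior.

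We obtain the generality of the third kind at a cost that can be exponentially smaller. We first show that Proposition 4.1 of Dou & Song fails as stated, already for a one-dimensional Gaussian prior (Proposition 3.1). The observation sequence can be repaired by combining constructions of Kawar et al. (2021), Trippe et al. (2022) and Cardoso et al. (2023). Our contribution is the analysis of the repaired filter.

Theorem 4.1 bounds its error from above and below by the tail of a single random variable. This variable measures what the hidden state reveals about the observations still to come. The model error enters additively, with no factor depending on the particle count, the step count or the likelihood. Theorem 4.2 shows that the filter only pays for the information that $y$ carries about a latent variable that decouples the eigenspaces of $A^\top A$. The algorithm need not know this variable.

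## 2 Background

**Linear Inverse Problems** We observe $y=Ax+\sigma n$, where $x\in\mathbb R^D$ has an arbitrary prior $q$, $A\in\mathbb R^{d\times D}$ is nonzero, $\sigma>0$, and $n\sim\mathcal N(0,I)$ is independent of $x$. The target is $q(x\mid y)$. We write $A=\sum_i\lambda_iu_iv_i^\top$ for a singular value decomposition with all $\lambda_i>0$.

**Diffusion Models** After dividing each state by its signal coefficient, the forward chain becomes
$$x_k=x+B_{\tau_k},\qquad 0\le\tau_0<\tau_1<\dots<\tau_N,$$
where $B$ is a Brownian motion independent of $x$. Taking $\tau_0>0$ means early stopping. We use $q$ for all laws of the forward model. A diffusion sampler is a Markov chain $p_\theta$ running from $x_N$ to $x_0$. For example, DDPM starts from $\mathcal N(0,\tau_NI)$ and uses
$$p_\theta(x_{k-1}\mid x_k)=\mathcal N\Big(x_k+(\tau_k-\tau_{k-1})s_\theta(x_k,\tau_k),\ \tfrac{\tau_{k-1}(\tau_k-\tau_{k-1})}{\tau_k}I\Big).\tag{1}$$

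Throughout, TV is total variation distance and $C$ denotes absolute constants.

## 3 Posterior Sampling as an Exact Filtering Problem

In our scaling, FPS-SMC takes $\tau_0=0$ and generates $\tilde y_k=y+AB'_{\tau_k}$ with a Brownian motion $B'$. It then runs a particle filter with conditionally independent emissions $\tilde y_k\sim\mathcal N(Ax_k,\sigma^2I)$. The justification is that, when $B'=B$, each residual $\tilde y_k-Ax_k$ has law $\mathcal N(0,\sigma^2I)$. However, these $N+1$ residuals are all the same vector $\sigma n$. Treating them as independent overstates the evidence.

**Proposition 3.1.** *Let $p_\theta=q$ and $N\ge1$. As the particle count tends to infinity, the output of FPS-SMC converges weakly to the average over $\zeta$ of the probability measures proportional to*
$$q(\mathrm dx)\prod_i\exp\Big(-\frac{(\langle u_i,y-Ax\rangle+\zeta_i)^2}{2\tilde\sigma_i^2}\Big).$$
*Here the $\zeta_i$ are independent centered Gaussians of variance at most $\tilde\sigma_i^2$, and*
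$$\tilde\sigma_i^2<\sigma^2,\qquad \tilde\sigma_i^2\le\min_{1\le m\le N+1}\big(\sigma^2/m+\lambda_i^2\tau_{m-1}\big).$$
*In particular, let $q=\mathcal N(0,1)$ and $A=1$. As the step size vanishes, the limit law tends to the point mass at $y$, whereas the posterior is $\mathcal N\big(\frac y{1+\sigma^2},\frac{\sigma^2}{1+\sigma^2}\big)$.*

*Proof.* See Appendix B. □

The repair is to regard the measurement noise as part of the diffusion noise. Put
$$\bar y_i=\langle u_i,y\rangle/\lambda_i,\qquad t_i=\sigma^2/\lambda_i^2 .$$
The vector $\bar y$ is sufficient for $x$, and $\bar y_i-\langle v_i,x\rangle$ are independent $\mathcal N(0,t_i)$ variables. We may therefore realize them as $\langle v_i,B_{t_i}\rangle$. Insert the at most $d$ levels $t_i$ into the grid and define
$$P_k=\sum_{i:\,t_i\le\tau_k}v_iv_i^\top,\qquad y_k=P_kx_k .\tag{2}$$
The sequence $y_{0:N}$ is in bijection with $\bar y$ together with the grid increments of each $\langle v_i,B\rangle$ after time $t_i$. Those increments are independent of $(x,x_0,y)$. Hence $y_{0:N}$ can be simulated from $y$, and
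$$q(x\mid y_{0:N})=q(x\mid y).\tag{3}$$
Densities of $y_k$ are taken on the range of $P_k$, and equal $1$ when $P_k=0$.

## 4 Calibrated Filtering Posterior Sampling (C-FPS)

### 4.1 The Algorithm

**Step 1: The Observation Sequence** For each $i$, start an independent Brownian motion from $\bar y_i$ at time $t_i$. Its value at $\tau_k\ge t_i$ is $\langle v_i,y_k\rangle$.

**Step 2: The Particle Filter** Split $\{1,\dots,N\}$ into $J$ blocks of consecutive indices, with smallest elements $r_1>\dots>r_J=1$. The filter resamples once per block. For the sampler (1), each weight is a Gaussian density, and each extension is an unconditional step whose observed coordinates are overwritten by $y_{k-1}$. The total cost is $NM$ score evaluations.

**Algorithm 1** C-FPS with $M$ particles

1. Generate $y_{0:N}$. Draw $M$ independent states from $p_\theta(x_N\mid y_N)$, each with weight $1$.
2. For $k=N,\dots,1$:
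   - Multiply the weight of each trajectory by $p_\theta(y_{k-1}\mid x_k)$.
   - If $k\in\{r_1,\dots,r_J\}$, draw $M$ trajectories independently in proportion to their weights, and reset the weights to $1$.
   - Extend each trajectory independently by $x_{k-1}\sim p_\theta(\cdot\mid x_k,y_{k-1})$.
3. Return a uniformly chosen trajectory $\hat x_{0:N}$.

Let $t_{\min}=\min_it_i$. The *geometric schedule* groups the indices $k$ by the value of $\lceil\log_{1+1/d}\max(1,\tau_k/t_{\min})\rceil$. However fine the grid is, it has
$$J\le 2+2d\log(\tau_N/t_{\min}).$$

### 4.2 The Particle Threshold

**Assumption 4.1.** *The grid contains every $t_i$. Under the Markov chain $p_\theta$, the vector $(x_{1:N},y_0)$ has a positive density, and*
$$\mathrm{KL}\big(q(x_{0:N})\,\|\,p_\theta(x_{0:N})\big)\le2\varepsilon^2 .$$

Thus $\varepsilon$ is the error of *unconditional* sampling. With $y$ drawn from the true model, define
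$$\mathrm{Err}=\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\hat x_{0:N}\mid y_{0:N}),\ q(x_{0:N}\mid y_{0:N})\big).$$
By convexity, $\mathbb E\,\mathrm{TV}(\mathrm{Law}(\hat x_0\mid y),q(x_0\mid y))\le\mathrm{Err}$. The relevant information densities, evaluated along the true process, are
$$\imath_k=\log\frac{q(y_{0:k-1}\mid x_k)}{q(y_{0:k-1}\mid y_{k:N})},\qquad \Psi(a)=\mathbb P\Big(\max_{j\le J}\imath_{r_j}>a\Big).$$

Call a method an *online filter with $M$ candidates* if, for each $j$, it forms a list of $M$ states using only $y_{r_j:N}$ and its own randomness, and its output $\hat x_{r_j}$ belongs to that list. It may know $q$ exactly and use unlimited computation. C-FPS is such a method.

**Theorem 4.1.** *Under Assumption 4.1, the following hold for every prior, every $A$, every $\sigma>0$, all $N,M\ge1$ and all $a\in\mathbb R$.*

*(i) C-FPS with the geometric schedule satisfies*
$$\mathrm{Err}\le C\Big[\varepsilon+\Psi(a)+J\,(e^a/M)^{1/3}\Big].$$
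*With resampling at every step, it satisfies $\mathrm{Err}\le C[\varepsilon+\Psi(a)+Ne^a/M]$.*

*(ii) For any schedule, every online filter with $M$ candidates satisfies*
$$\mathrm{Err}\ge\Psi(a)-JMe^{-a}.$$

*(iii) If $p_\theta=q$ and $\tau_0=0$, then for any schedule and every $y$, the law of the C-FPS output $\hat x_0$ converges to $q(x\mid y)$ in total variation as $M\to\infty$.*

*Proof.* See Appendices C.1–C.3. □

To compare (i) and (ii), let $a_\delta=\inf\{a:\Psi(a)\le\delta\}$ for $0<\delta<1$. Then $(J/\delta)^3e^{a_\delta}$ particles suffice for error $C(\varepsilon+\delta)$. Conversely, error $\delta/2$ requires at least $(\delta/2J)e^{a_\delta}$ candidates. The two counts differ by a factor polynomial in $J/\delta$, for each individual prior and matrix.

### 4.3 Adaptation to Latent Structure

Let $L$ be a random variable such that $(L,x)$ is independent of all the noise. Call $L$ *decoupling* if the projections of $x$ onto the distinct eigenspaces of $A^\top A$, including its kernel, are conditionally independent given $L$. Write $\imath(L;y)=\log\frac{q(y\mid L)}{q(y)}$.

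**Theorem 4.2.** *Under Assumption 4.1, for any schedule, any decoupling $L$ and any $a$, C-FPS satisfies*
$$\mathrm{Err}\le C\big[\varepsilon+\mathbb P(\imath(L;y)>a)+Je^a/M\big].$$
*If $L$ takes at most $K$ values, then $\mathrm{Err}\le C(\varepsilon+JK/M)$. The single-block schedule $J=1$ is allowed.*

*Proof.* See Appendix C.4. □

The choice $L=x$ is always decoupling and recovers the exponent of importance sampling from the prior. It also shows that, for the geometric schedule with $\tau_N$ fixed, the particle error vanishes as $M\to\infty$ uniformly in $N$. Every other choice has $I(L;y)\le I(x;y)$, and the bound holds for all choices at once.

### 4.4 Score and Discretization Errors

A standard argument converts $\varepsilon$ into training and numerical errors. Let $q_k$ be the density of $x_k$, and set
$$\kappa=\max_k\frac{\tau_k}{\tau_{k-1}}-1,\qquad \varepsilon_{\rm sc}^2=\sum_{k=1}^N\frac{\tau_k(\tau_k-\tau_{k-1})}{\tau_{k-1}}\,\mathbb E_{q}\|s_\theta(x_k,\tau_k)-\nabla\log q_k(x_k)\|^2 .$$

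**Proposition 4.3.** *If $\tau_0>0$ and $\mathbb E\|x\|^2\le R^2$, the sampler (1) meets the KL bound of Assumption 4.1 with*
$$4\varepsilon^2=\frac{R^2}{\tau_N}+\varepsilon_{\rm sc}^2+\kappa D\log\Big(1+\frac{R^2}{D\tau_0}\Big).$$
*If moreover $\|x\|\le R$ almost surely and $\Pi$ is the projection onto that ball, then*
$$\mathbb E\,W_1\big(\mathrm{Law}(\Pi\hat x_0\mid y),\,q(x\mid y)\big)\le2R\,\mathrm{Err}+\sqrt{D\tau_0}.$$

*Proof.* See Appendix D.1. □

Together with Theorem 4.1, this gives, for the calibrated filter, the finite-sample Wasserstein bound that Dou & Song left open.

## 5 Examples

### 5.1 Gaussian Mixtures

Let $q=\sum_{l\le K}w_l\,\mathcal N(\mu_l,s_l^2I)$, with arbitrary weights, means and variances $s_l^2\ge0$. The label is decoupling for every $A$, so one block gives
$$\mathrm{Err}\le C(\varepsilon+K/M).$$
No separation is needed, and the algorithm sees the mixture only through its approximate score. For comparison, take $q=\mathcal N(0,I)$ and let $A$ select $d$ coordinates. Then $K=1$, while $e^{I(x;y)}=(1+\sigma^{-2})^{d/2}$.

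The linear dependence on $K$ is needed even for the final sample.

**Proposition 5.1.** *For all $K,M$ and $\eta>0$, there are a problem whose prior has $K$ atoms and a grid on which C-FPS with $p_\theta=q$ has $\mathbb E\,\mathrm{TV}(\mathrm{Law}(\hat x_0\mid y),q(x\mid y))\ge1-M/K-\eta$.*

*Proof.* See Appendix D.2. □

### 5.2 Box Inpainting

In inpainting, the two eigenspaces are the visible and the masked pixels. Let $q$ be a nearest-neighbor Markov random field with $b$ values per pixel, at any temperature, and mask an $\ell\times\ell$ box. The outermost ring of the box is decoupling. Hence one block gives $\mathrm{Err}\le C(\varepsilon+b^{4\ell}/M)$. The exponent depends on the perimeter of the box, and not on the image size or on $\sigma$.

### 5.3 Random Inpainting

For random masks, the mean information that governs the filter is smaller than $I(x;y)$ by a factor that does not depend on the prior.

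**Proposition 5.2.** *Let $q$ have finite second moment. Let $A$ be a random coordinate mask, independent of the signal and noise, that reveals each coordinate with probability at least $\rho$. Then*
$$\Lambda:=\max_k\mathbb E\,\imath_k\le(1-\rho)\,I(x;y\mid A).$$
*Consider $m\to\infty$ independent copies of this problem as one problem, with a fixed grid, $p_\theta=q$ and resampling at every step. For any fixed $\eta>0$, C-FPS has $\mathrm{Err}\to0$ if $M\ge e^{m(\Lambda+\eta)}$, and every online filter has $\mathrm{Err}\to1$ if $M\le e^{m(\Lambda-\eta)}$. Here $\mathrm{Err}$ is also averaged over the masks.*

*Proof.* See Appendix D.3. □

## 6 Conclusion

With a calibrated observation sequence, filtering samples the correct posterior. It inherits the accuracy of the unconditional sampler up to a constant, at a particle count that is nearly optimal among online filters.

The quantitative bounds average over $y$ and do not cover arbitrary out-of-distribution measurements. The general lower bound concerns trajectories and online filters, so it does not constrain methods that look ahead at $y$ or revisit earlier noise levels. The threshold can also be exponentially large, in line with the hardness result of Gupta et al. (2024).

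## References

A. Aghapour, E. Bayraktar, and A. Cohen. Conditional diffusion under linear constraints: Langevin mixing and information-theoretic guarantees. arXiv:2605.05387, 2026.

C. Andrieu, A. Doucet, and R. Holenstein. Particle Markov chain Monte Carlo methods. *JRSS B*, 2010.

J. Benton, V. De Bortoli, A. Doucet, and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*, 2024.

G. Cardoso, Y. Janati El Idrissi, S. Le Corff, and E. Moulines. Monte Carlo guided diffusion for Bayesian linear inverse problems. arXiv:2308.07983, 2023.

S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.

A. Corenflos, Z. Zhao, S. Särkkä, J. Sjölund, and T. Schön. Conditioning diffusion models by explicit forward-backward bridging. *AISTATS*, 2025.

P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.

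Z. Dou and Y. Song. Diffusion posterior sampling for linear inverse problem solving: A filtering perspective. *ICLR*, 2024.

F. Ekström Kelvinius, Z. Zhao, and F. Lindsten. Solving linear-Gaussian Bayesian inverse problems with decoupled diffusion sequential Monte Carlo. arXiv:2502.06379, 2025.

S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun. Diffusion posterior sampling is computationally intractable. arXiv:2402.12727, 2024.

J. Huggins and D. Roy. Sequential Monte Carlo as approximate sampling. *Bernoulli*, 2019.

Y. Jiao, N. Li, C. Cai, Y. Chen, and G. Li. Provable diffusion-based posterior sampling for linear inverse problems via DDIM. arXiv:2607.19333, 2026.

B. Kawar, G. Vaksman, and M. Elad. SNIPS: Solving noisy inverse problems stochastically. *NeurIPS*, 2021.

I. Lee, X. Xu, and Y. Chi. Diffusion models are provably efficient priors for sparse recovery. arXiv:2611.24602, 2026.

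R. Lyons, R. Pemantle, and Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Ann. Probab.*, 1995.

S. Strasman, G. V. Cardoso, S. Le Corff, V. Lemaire, and A. Ocello. Theoretical guarantees for SMC-guided diffusion sampling. arXiv:2607.04780, 2026.

B. Trippe et al. Diffusion probabilistic modeling of protein backbones in 3D for the motif-scaffolding problem. arXiv:2206.04119, 2022.

L. Wu, B. Trippe, C. Naesseth, D. Blei, and J. Cunningham. Practical and asymptotically exact conditional sampling in diffusion models. arXiv:2306.17775, 2023.

A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

Z. Xun, S. Gupta, and E. Price. Posterior sampling by combining diffusion models with annealed Langevin dynamics. arXiv:2510.26324, 2025.

Y. Zhu, C. Wang, M. Chen, and Y. Lu. Stein guidance without gradients: Discretization uniform diffusion inference time scaling beyond particle SMC. arXiv:2611.28654, 2026.

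## A More Background on Particle Guarantees

**Filtering Constructions** Trippe et al. (2022) introduced filtering against a diffused observation for noiseless inpainting, and Corenflos et al. (2025) developed it with particle MCMC. Absorbing measurement noise along singular directions comes from Kawar et al. (2021). Cardoso et al. (2023, Appendix A) combine the two ideas, and Algorithm 1 is a version of that combination. Ekström Kelvinius et al. (2025) note that such filters rely on the learned chain being an exact time reversal. Theorem 4.1 quantifies the price of an inexact reversal. Proposition 3.1 identifies a separate problem in FPS-SMC, which persists under exact reversal.

**Finite-Sample Bounds** The closest result is that of Strasman et al. (2026), who control particle, score and discretization errors together. They treat fixed potentials and unbounded test functions, under dissipativity and growth conditions, with constants depending on the stability of the guided chain. By averaging over $y$, we dispense with such conditions and constants and obtain a converse. Zhu et al. (2026) exhibit worst-case SMC error of order $N/M$ for bounded rewards. Aghapour et al. (2026) give information-theoretic guarantees for linearly constrained diffusions.

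**Proof Techniques** The change of measure in Lemma C.1 is the conditional SMC identity of Andrieu et al. (2010), used for sampling bounds by Huggins & Roy (2019). It parallels the spine method of Lyons et al. (1995). We add a stopping argument in two filtrations, which replaces bounds on the weights by tails of information densities. The threshold is a sequential analogue of that of Chatterjee & Diaconis (2018). Decoupling variables are those of Wyner (1975).

## B Proof of Proposition 3.1

Fix $\tilde y_{0:N}$. A particle filter with bounded positive weights and finitely many steps converges to its filtering distribution as $M\to\infty$ (Del Moral, 2004). For FPS-SMC, this is the posterior of $x$ in the model
$$\tilde y_k=A(x+B_{\tau_k})+\sigma n_k$$
with independent standard Gaussians $n_k$.

In that model, the vectors $Y_i=(\langle u_i,\tilde y_k\rangle)_{k=0}^N$ are independent given $x$, with laws $\mathcal N(\langle u_i,Ax\rangle\mathbf 1,\Sigma_i)$, where
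$$\Sigma_i=\sigma^2I+\lambda_i^2\Theta,\qquad\Theta_{kl}=\min(\tau_k,\tau_l).$$
The remaining components of $\tilde y_{0:N}$ carry no information about $x$. Completing the square shows that $Y_i$ acts as one observation $\tilde\sigma_i^2\mathbf 1^\top\Sigma_i^{-1}Y_i$ of $\langle u_i,Ax\rangle$, with noise variance $\tilde\sigma_i^2=(\mathbf 1^\top\Sigma_i^{-1}\mathbf 1)^{-1}$.

The algorithm actually generates $Y_i\sim\mathcal N(\langle u_i,y\rangle\mathbf 1,\lambda_i^2\Theta)$. The effective observation is therefore $\langle u_i,y\rangle+\zeta_i$, and $\operatorname{Var}\zeta_i\le\tilde\sigma_i^2$ because $\lambda_i^2\Theta\preceq\Sigma_i$. Dominated convergence gives the stated mixture.

Since $\tau_0=0$, the matrix $\Sigma_i$ is block diagonal with first block $\sigma^2$. Hence $\tilde\sigma_i^{-2}>\sigma^{-2}$. Let $w$ be the uniform probability vector on the first $m$ indices. Cauchy–Schwarz gives
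$$\tilde\sigma_i^2\le w^\top\Sigma_iw\le\sigma^2/m+\lambda_i^2\tau_{m-1}.$$
As the step size vanishes, $\tau_{m-1}\to0$ for each fixed $m$, so $\tilde\sigma_i\to0$. In the scalar example, the mixture has mean $y/(1+\tilde\sigma^2)$ and variance at most $2\tilde\sigma^2$. □

## C Proofs of the Main Theorems

For block $j$, write $r=r_j$ for its smallest index and $r'$ for its largest. For $p\in\{q,p_\theta\}$, define
$$h_j^p=\frac{p(y_{0:r-1}\mid x_r)\prod_{r<k\le r'}p(y_{k-1}\mid x_k)}{p(y_{0:r'-1}\mid y_{r':N})},\qquad S^p=\frac1M\sum_{j=1}^Jh_j^p .\tag{4}$$

### C.1 A Filter Run on Its Own Model

**Lemma C.1.** *Draw $o=y_{0:N}$ from $p$ and run Algorithm 1 with the kernels of $p$. The law of $(o,\hat x_{0:N})$ is within total variation $12\,\mathbb E_p\min(1,S^p)$ of the law of $(o,x_{0:N})$ under $p$.*

*Proof.* The last extension uses the exact conditional law of $x_0$, so it suffices to treat $z=x_{1:N}$. Write $z_j=x_{r_j:N}$ and $h_j=h_j^p$. Given $o$, let $T_j(z_{j-1},\mathrm dz_j)$ be the kernel with which the algorithm generates the states of block $j$. Here $T_1$ includes the initialization. Put
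$$G_j=\prod_{k=r}^{r'}\frac{p(y_{k-1}\mid x_k)}{p(y_{k-1}\mid y_{k:N})},\qquad b_j=\frac{p(y_{0:r-2}\mid x_r,y_{r-1})}{p(y_{0:r-2}\mid y_{r-1:N})},$$
with $b_0=b_J=1$. The resampling weights are proportional to $G_j$. The chain rule and the Markov property give
$$p(\mathrm dz\mid o)=\prod_jT_j(z_{j-1},\mathrm dz_j)\,G_j(z_j),\qquad h_j=G_jb_j,\qquad T_jh_j=b_{j-1}.\tag{5}$$

**Step 1: Two martingales.** Let $\mathbb Q$ be the law of the whole experiment. Let generation $j$ be the trajectories $\xi_j^1,\dots,\xi_j^M$ just before the $j$-th resampling. Set $Z_0=W_0=1$ and
$$Z_j=\frac{Z_{j-1}}M\sum_iG_j(\xi_j^i),\qquad W_j=\frac{Z_{j-1}}M\sum_ih_j(\xi_j^i).$$
Both are positive, and $W_J=Z_J$.

Let $\mathcal G_j$ be generated by $o$ and the first $j$ generations. Given $\mathcal G_{j-1}$, each new particle picks a parent in proportion to $G_{j-1}$ and moves by $T_j$. By (5),
$$\mathbb E_{\mathbb Q}\big[Z_{j-1}h_j(\xi_j^i)\mid\mathcal G_{j-1}\big]=W_{j-1}.\tag{6}$$
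Thus $W$ is a $\mathcal G$-martingale.

Let $\mathcal F_j\subset\mathcal G_j$ be generated by $y_{r_j-1:N}$ and the first $j$ generations. The algorithm has not yet used the remaining observations, so their law given $\mathcal F_j$ is $p(\cdot\mid y_{r_j-1:N})$. Therefore $\mathbb E_{\mathbb Q}[b_j(\xi_j^i)\mid\mathcal F_j]=1$, and
$$\mathbb E_{\mathbb Q}[Z_J\mid\mathcal F_j]=\mathbb E_{\mathbb Q}[W_j\mid\mathcal F_j]=Z_j .\tag{7}$$

**Step 2: Change of measure.** Let $\mathrm d\mathbb P^*=Z_J\,\mathrm d\mathbb Q$, and let $z$ now denote the output trajectory. In the joint law of all particles and parent indices given $o$, the ancestral line of the output contributes the factors
$$\prod_jT_j(z_{j-1},\mathrm dz_j)\frac{G_j(z_j)}{\sum_iG_j(\xi_j^i)} .$$
Multiplying by $Z_J$ turns these into $M^{-J}p(\mathrm dz\mid o)$ and leaves the other factors unchanged. So under $\mathbb P^*$ the pair $(o,z)$ has law $p$. Given $(o,z)$ and the indices of its ancestral line, one member of generation $j$ equals $z_j$, and the other $M-1$ are generated by the usual rule.

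By (6), the conditional mean of $W_j$ under $\mathbb P^*$, given these data and the earlier generations, is
$$\frac{M-1}MW_{j-1}+\frac{Z_{j-1}h_j(z_j)}M .$$
Let $\nu$ be the first $j$ with $Z_j>4$, or $J$ if there is none. On $\{\nu\ge j\}$ we have $Z_{j-1}\le4$. Summing the increments gives
$$\mathbb E^*[W_\nu\mid o,z]\le1+4S^p.\tag{8}$$

**Step 3: Stopping is rare.** Let $F=\{\max_jZ_j>4\}$ and $\Delta=\mathbb E_p\frac{4S^p}{1+4S^p}$. By (7),
$$\mathbb P^*(F)=\mathbb E_{\mathbb Q}[Z_\nu\mathbf 1_F]\ge4\,\mathbb Q(F).$$
On $\mathcal G_\nu$, which contains $F$, the density of $\mathbb P^*$ with respect to $\mathbb Q$ is $W_\nu$. Apply Jensen's inequality with (8), and then Cauchy–Schwarz on $F$ and on $F^c$:
$$\begin{aligned}1-\Delta\le\mathbb E^*W_\nu^{-1/2}&\le\sqrt{\mathbb P^*(F)\mathbb Q(F)}+\sqrt{\mathbb P^*(F^c)\mathbb Q(F^c)}\\&\le1-\tfrac12\Big(\sqrt{\mathbb P^*(F)}-\sqrt{\mathbb Q(F)}\Big)^2\le1-\tfrac12\mathbb Q(F).\end{aligned}$$
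Hence $\mathbb Q(F)\le2\Delta$.

**Step 4: The output law.** On $F^c$ we have $W_\nu=Z_J$. Also $\mathbb E^*[\mathbf 1_F/W_\nu]=\mathbb Q(F)$. For any event $E$ determined by $(o,z)$, Jensen's inequality and (8) give
$$\mathbb Q(E)=\mathbb E^*\frac{\mathbf 1_E}{Z_J}\ge\mathbb E^*\frac{\mathbf 1_E}{W_\nu}-\mathbb Q(F)\ge\mathbb E^*\frac{\mathbf 1_E}{1+4S^p}-2\Delta\ge\mathbb P^*(E)-3\Delta .$$
Finally, $\Delta\le4\,\mathbb E_p\min(1,S^p)$. □

### C.2 Passing to the Learned Model

**Lemma C.2.** *Under Assumption 4.1, for any schedule,*
$$\mathrm{Err}\le158\,\varepsilon+768\,\mathbb E_q\min(1,S^q).$$

*Proof.* Write $p=p_\theta$. Pinsker's inequality gives $\mathrm{TV}(p,q)\le\varepsilon$. The quantity $\mathrm{Err}$ is the total variation distance between the laws of $(o,\hat x_{0:N})$ and $(o,x_{0:N})$. Replacing $q$ by $p$ in the input, and then in the target, costs at most $\varepsilon$ each time. By Lemma C.1,
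$$\mathrm{Err}\le2\varepsilon+12\,\mathbb E_p\min(1,S^p)\le14\varepsilon+12\,\mathbb E_q\min(1,S^p).\tag{9}$$

Let $U_k$, $V_k$ and $Y_k$ be the density ratios, $p$ over $q$, of $x_{k:N}$, of $(x_{k:N},y_{0:k-1})$ and of $y_{k:N}$, respectively. Also put
$$O_k=\prod_{l>k}\frac{p(y_{l-1}\mid x_l)}{q(y_{l-1}\mid x_l)} .$$
This is the density ratio of $x_{k:N}$ for a hybrid chain $\tilde p$ against $q$. The hybrid starts from $q(x_N)$, draws $y_{l-1}$ from $p(\cdot\mid x_l)$, and completes the state using $q(\cdot\mid x_l,y_{l-1})$. The chain rule gives $\mathrm{KL}(q\|\tilde p)\le\mathrm{KL}(q\|p)$, so $\mathrm{TV}(\tilde p,q)\le\varepsilon$.

As $k$ decreases, each of the four sequences is thus the likelihood ratio, along a filtration, of a law $p'$ with $\mathrm{TV}(p',q)\le\varepsilon$. Let $E_+$ be the event that such a sequence ever exceeds $2$, and $E_-$ the event that it ever falls below $1/2$. Splitting by the first such time gives
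$$p'(E_+)\ge2q(E_+),\qquad p'(E_-)\le q(E_-)/2 .$$
Hence $q(E_+)\le\varepsilon$ and $q(E_-)\le2\varepsilon$.

So all four sequences stay in $[1/2,2]$ with $q$-probability at least $1-12\varepsilon$. On that event, simultaneously for all $j$,
$$\frac{h_j^p}{h_j^q}=\frac{V_r\,O_r\,Y_{r'}}{U_r\,O_{r'}\,Y_0}\le64 .$$
Thus $\mathbb E_q\min(1,S^p)\le12\varepsilon+64\,\mathbb E_q\min(1,S^q)$. Substituting into (9) finishes the proof. □

### C.3 Proof of Theorem 4.1

**Part (i).** By (4), $h_j^q=e^{\imath_r}\Gamma_j$, where
$$\Gamma_j=\prod_{r<k\le r'}\frac{q(y_{k-1}\mid x_k)}{q(y_{k-1}\mid y_{k:N})}.$$
With resampling at every step, $\Gamma_j=1$. Then $\mathbb E\min(1,S^q)\le\Psi(a)+Ne^a/M$, and Lemma C.2 applies.

For the geometric schedule, we claim that $\mathbb E\,\Gamma_j^{1/3}\le e^{1/3}$. In the block with $\tau_k\le t_{\min}$, every $P_{k-1}$ vanishes and $\Gamma_j=1$. In any other block, $\tau_{r'}/\tau_r\le1+1/d$. Let $\varphi_k$ be the density at $y_{k-1}$ of $\mathcal N(P_{k-1}y_k,(\tau_k-\tau_{k-1})I)$ on the range of $P_{k-1}$. With all products over $r<k\le r'$,
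$$\Gamma_j=\prod\frac{q(y_{k-1}\mid x_k)}{q(y_{k-1}\mid x_k,x)}\cdot\prod\frac{q(y_{k-1}\mid x_k,x)}{\varphi_k}\cdot\prod\frac{\varphi_k}{q(y_{k-1}\mid y_{k:N})}.$$
The first product has mean $1$, by successive conditioning on $(x,x_{k:N})$. The third has mean $1$, by successive conditioning on $y_{k:N}$.

In the second product, $q(y_{k-1}\mid x_k,x)$ is a Brownian bridge density. Let $\phi_t$ be the $\mathcal N(0,t)$ density and $B^i=\langle v_i,B\rangle$. For each $i$ with $t_i<\tau_{r'}$, the factors in direction $v_i$ telescope to
$$\phi_s(B_s^i)/\phi_t(B_t^i),\qquad s=\max(\tau_r,t_i),\quad t=\tau_{r'}.$$
A Gaussian integral gives $\mathbb E[1/\phi_t(B^i_t)\mid B^i_s]=(t/s)/\phi_s(B^i_s)$, so this ratio has mean $t/s\le1+1/d$. There are at most $d$ directions, and they are independent. The second product therefore has mean at most $e$. Hölder's inequality proves the claim.

Since $\min(1,\sum_jc_j)\le\sum_jc_j^{1/3}$ for $c_j\ge0$,
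$$\mathbb E\min(1,S^q)\le\Psi(a)+J(e^{a+1}/M)^{1/3}.$$
Lemma C.2 now gives (i).

**Part (ii).** Let $\xi$ be a candidate at index $r=r_j$. Given $y_{r:N}$, it is independent of $y_{0:r-1}$. Hence
$$\mathbb E\,\frac{q(y_{0:r-1}\mid x_r=\xi)}{q(y_{0:r-1}\mid y_{r:N})}=1 .$$
By Markov's inequality and a union bound over the $JM$ candidates, the event $\{\max_j\imath_{r_j}>a\}$ has probability at most $JMe^{-a}$ when evaluated at $(o,\hat x_{0:N})$. At $(o,x_{0:N})$, its probability is $\Psi(a)$. The difference is a lower bound on $\mathrm{Err}$.

**Part (iii).** Fix $o$, and define all conditional laws by Bayes' formula. Each nontrivial weight $q(y_{k-1}\mid x_k)$ is a mixture of Gaussian bridge densities with a fixed positive variance, so it is bounded. Hence $G_j$, $h_j$ and $Z_j$ are bounded by constants independent of $M$.

By (6), each $W_j-W_{j-1}$ is an average of $M$ conditionally independent, centered, bounded variables. Thus $\mathbb E_{\mathbb Q}[(Z_J-1)^2\mid o]\to0$. By Step 2 of Lemma C.1, the total variation error given $o$ is at most $\frac12\mathbb E_{\mathbb Q}[|Z_J-1|\mid o]$. Average over $o$ given $y$, using dominated convergence and (3). □

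### C.4 Proof of Theorem 4.2

Given $L$, the diffusions in distinct eigenspaces of $A^\top A$ are independent. The range of $P_{k-1}$ is a sum of such eigenspaces, and it is observed at every index $l\ge k$. Consequently
$$q(y_{k-1}\mid x_{k:N},L)=q(y_{k-1}\mid y_{k:N},L).\tag{10}$$
The construction of $y_{0:N}$ in Section 3 also gives $q(y_{0:N}\mid L)/q(y_{0:N})=e^{\imath(L;y)}$. By (4),
$$h_j^q\,e^{-\imath(L;y)}=\frac{q(y_{r':N})\,\prod_{r<k\le r'}q(y_{k-1}\mid x_k)\;q(y_{0:r-1}\mid x_r)}{q(y_{0:N}\mid L)}.$$

Expand the numerator and denominator by the chain rule, in the order $y_N,\dots,y_0$. The numerator factor for $y_{k-1}$ is a probability density determined by $x_{k:N}$. By (10), the denominator factor is the true conditional density of $y_{k-1}$ given $(x_{k:N},L)$. Successive conditioning yields
$$\mathbb E\big[h_j^q\,e^{-\imath(L;y)}\mid L\big]=1.\tag{11}$$
It follows that $\mathbb E[h_j^q\,\mathbf 1\{\imath(L;y)\le a\}]\le e^a$, and so
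$$\mathbb E\min(1,S^q)\le\mathbb P(\imath(L;y)>a)+Je^a/M .$$

If $L$ takes at most $K$ values, then $e^{\imath(L;y)}=q(L\mid y)/q(L)\le1/q(L)$. Equation (11) gives $\mathbb E[h_j^q\mid L]\le1/q(L)$, and hence $\mathbb E\,S^q\le JK/M$. Both claims follow from Lemma C.2. □

## D Proofs of the Remaining Propositions

### D.1 Proof of Proposition 4.3

We follow the stochastic localization argument of Benton et al. (2024). Put $\gamma_k=1/\tau_k$ and $X_\gamma=\gamma(x+B_{1/\gamma})$. In its own filtration, $X$ is a Brownian motion with drift $m_\gamma=\mathbb E[x\mid X_\gamma]$, and $m_\gamma$ is a martingale. The function $e(\gamma)=\mathbb E\|x-m_\gamma\|^2$ is nonincreasing. Comparison with a linear estimator gives $e(\gamma)\le DR^2/(D+\gamma R^2)$.

On $[\gamma_k,\gamma_{k-1}]$, the sampler (1) replaces the drift by the constant $\hat m_k=x_k+\tau_ks_\theta(x_k,\tau_k)$. By convexity, the initialization contributes at most $R^2/2\tau_N$ to the KL divergence. Girsanov's theorem, martingale orthogonality and Tweedie's formula give
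$$\begin{aligned}2\,\mathrm{KL}(q\|p_\theta)&\le\frac{R^2}{\tau_N}+\sum_k\int_{\gamma_k}^{\gamma_{k-1}}\mathbb E\|m_\gamma-\hat m_k\|^2\,\mathrm d\gamma\\&\le\frac{R^2}{\tau_N}+\varepsilon_{\rm sc}^2+\kappa\sum_k\gamma_k\big(e(\gamma_k)-e(\gamma_{k-1})\big).\end{aligned}$$
Summation by parts bounds the last sum by $\int_0^{\gamma_0}e(\gamma)\,\mathrm d\gamma\le D\log(1+R^2/D\tau_0)$.

For the Wasserstein bound, couple $\hat x_0$ and $x_0$ maximally given $y$. They differ with probability at most $\mathrm{Err}$, and in that case $\|\Pi\hat x_0-x\|\le2R$. Otherwise $\|\Pi\hat x_0-x\|\le\|B_{\tau_0}\|$, whose mean is at most $\sqrt{D\tau_0}$. □

### D.2 Proof of Proposition 5.1

Let $A=(1,0)$ and $x=(L,\lambda L)$, with $L$ uniform on $\{1,\dots,K\}$. Choose $\sigma$ so small that the integer $\ell(y)$ nearest to $y$ differs from $L$ with probability at most $\eta/4$. Choose a grid with $\tau_0=0$ that contains $\sigma^2$, with $\tau_N$ so large that
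$$M\,\mathbb E\sum_lq(l\mid y_N)^2\le M/K+\eta/4 .$$
Neither these choices nor the law of the observations depends on $\lambda$.

Each initial particle can be generated by drawing a label $l$ from $q(L\mid y_N)$ and adding $\mathcal N(0,\tau_N)$ noise to $\lambda l$. The probability that some initial label equals $L$ is at most $M/K+\eta/4$.

Now let $\lambda\to\infty$. Suppose a particle's second coordinate is $\lambda l+O_{\mathbb P}(1)$. Its next exact transition draws a label by Bayes' formula and then takes a Brownian bridge step toward that atom. The odds of any label other than $l$ are $e^{-\Omega(\lambda^2)}$, so the coordinate remains $\lambda l+O_{\mathbb P}(1)$. There are only $NM$ transitions. For large $\lambda$, the output label $\hat L$ is therefore one of the initial labels with probability at least $1-\eta/4$.

Testing the event that the label equals $\ell(y)$ gives a mean total variation error of at least
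$$1-2\,\mathbb P(L\ne\ell(y))-\mathbb P(\hat L=L)\ge1-M/K-\eta.\qquad\square$$

### D.3 Proof of Proposition 5.2

Here every $t_i$ equals $\sigma^2$, so $\imath_k=0$ when $\tau_k\le\sigma^2$. Fix $k$ with $\tau_k>\sigma^2$, and put $\alpha=I(x;Ax_k\mid A)$. We have $\mathbb E\,\imath_k=I(x_k;y_{0:k-1}\mid y_{k:N},A)$. Given $(x,y_{k:N},A)$, the variables $x_k$ and $y_{0:k-1}$ are independent. Applying data processing on each side gives
$$\mathbb E\,\imath_k\le I(x;y\mid A)-\alpha,\qquad \mathbb E\,\imath_k\le I(x;x_k)-\alpha .\tag{12}$$

Next we use the standard argument behind Shearer's inequality. The coordinates $x_k^i$ are independent given $x$, and conditioning reduces entropy. For a set $S$ of revealed coordinates, this gives
$$I(x;x_k^S)=\sum_{i\in S}I\big(x;x_k^i\mid x_k^{S\cap[1,i)}\big)\ge\sum_{i\in S}I\big(x;x_k^i\mid x_k^{[1,i)}\big).$$
Averaging over the mask yields $\alpha\ge\rho\,I(x;x_k)$. Combining the two bounds in (12) with weights $1-\rho$ and $\rho$ gives $\mathbb E\,\imath_k\le(1-\rho)I(x;y\mid A)$.

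For $m$ copies, each $\imath_k$ is a sum of $m$ independent, identically distributed, integrable variables. Since the grid is fixed, $\max_k\imath_k/m\to\Lambda$ in probability. Apply Theorem 4.1(i) with $a=m(\Lambda+\eta/2)$ and Theorem 4.1(ii) with $a=m(\Lambda-\eta/2)$, conditionally on the masks, and then average. □
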